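# Almost Every Minimal Set of Canonical Projections Determines a Subspace Stably

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic $r$-dimensional subspace of $\mathbb R^m$ can be identified from $m-r$ projections onto $r+1$ coordinates each. For fixed $r$ and a random subspace, this paper proves that almost every identifying pattern of projections amplifies noise only polynomially in $m$. It gives combinatorial conditions that guarantee this, and shows that some identifying patterns force every estimator to amplify noise exponentially.

## I. Introduction

This paper studies how much noise can be tolerated when a subspace is rebuilt from as few canonical projections as possible. Fix $r\ge2$, put $k=r+1$, and let $m$ grow. Let $U\in\mathbb R^{m\times r}$ have independent standard normal entries, so that its span $\mathbb U$ is uniform on the Grassmannian.

We identify a *projection* with its set of coordinates $\omega\subset\{1,\dots,m\}$, and write $U_\omega$ for the corresponding rows of $U$. For each $\omega$ in a pattern $\Omega$ we observe

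$$V_\omega=U_\omega M_\omega+Z_\omega, \tag{1}$$

where $M_\omega$ is an unknown change of basis and $Z_\omega$ is noise. For a set $S$ of projections, let $\operatorname{cov}(S)$ be their union, and define the *surplus*

$$\beta(S)=|\operatorname{cov}(S)|-|S|-r.$$

Let $\sigma(\cdot)$ denote the least singular value. We work in the setting of Srivastava and Pimentel-Alarcón [1], except that the noise may be adversarial.

> **C1.** $\Omega$ consists of $m-r$ projections with $k$ coordinates each.
>
> **C2.** $\beta(S)\ge0$ for every nonempty $S\subseteq\Omega$.
>
> **C3.** $\|Z_\omega\|\le\epsilon$ and $\sigma(V_\omega)\ge\delta>0$ for every $\omega$.

Call $\Omega$ *valid* if it satisfies C1–C2. Under C1, validity is necessary and sufficient for noiseless recovery [2].

**Example 1.** Let $r=2$ and arrange the coordinates in layers of three. Observe the first layer, and observe each later coordinate together with two coordinates of the preceding layer:

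$$\{1,2,3\};\quad\{2,3,4\},\{1,3,5\},\{1,2,6\};\quad\{5,6,7\},\{4,6,8\},\{4,5,9\};\quad\dots$$

Each projection brings a new coordinate, so the pattern is valid.

Let the columns of $B$ be unit normals to the spans of the $V_\omega$, padded with zeros. The estimator $\hat{\mathbb U}$ is any $r$-dimensional subspace of $\ker B^{\mathsf T}$. Its error is measured by the chordal distance $d(\mathbb U,\hat{\mathbb U})=\|P_{\mathbb U}-P_{\hat{\mathbb U}}\|_{\rm F}/\sqrt2$, where $P$ denotes an orthogonal projector.

The bound in [1] is $\epsilon\sqrt{2r(m-r)}/(\delta\sigma(B))$. That work leaves the size of $\sigma(B)$ undetermined, and asks for bounds that avoid this term and behave well as $m-r$ grows.

**In this paper** we obtain such a bound for almost every pattern on which recovery is possible at all. Throughout, *w.h.p.* means with probability tending to one as $m\to\infty$.

> **Theorem 1.** There is a constant $C=C(r)$ with the following property. Let $\Omega$ be uniform among valid patterns and independent of $U$. Then w.h.p., simultaneously for all $\epsilon,\delta$ and all data (1) satisfying C3,
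> $$d(\mathbb U,\hat{\mathbb U})\le m^C\,\epsilon/\delta. \tag{2}$$

In words, typical patterns tolerate inverse-polynomial noise without a single redundant measurement.

Theorem 1 follows from a deterministic criterion, which needs three definitions.

- A coordinate is *private* in a set $S$ of projections if it lies in exactly one member of $S$. A round of *peeling* $S$ deletes all members that have a private coordinate. Peeling $\Omega$ until nothing changes leaves its *core* $\Omega_0$.
- A round of peeling a set $R\subseteq\operatorname{cov}(\Omega_0)$ of core coordinates deletes every $v$ such that $\omega\cap R=\{v\}$ for some $\omega\in\Omega_0$.
- A *path* of length $\ell$ consists of distinct $\omega_1,\dots,\omega_\ell\in\Omega$ and distinct coordinates $v_i\in\omega_i\cap\omega_{i+1}$ for $i<\ell$.

Given positive integers $K,K'$, put $\gamma=1/(4rK)$ and consider these conditions.

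> **S1.** Peeling $\Omega$ ends within $K\log m$ rounds, and $|\Omega_0|\ge m/K$.
>
> **S2.** There is a set $R_0$ of at most $\sqrt{\log m}$ core coordinates such that, within $K\log m$ rounds, every set of at most $m/K$ core coordinates peels to a subset of $R_0$, and every set of at most $m/K$ members of $\Omega$ peels to the empty set.
>
> **S3.** $\beta(S)\ge m/K'$ whenever $S\subseteq\Omega_0$ and $|S|,|\Omega_0\setminus S|\ge\gamma m$.
>
> **S4.** There are at most $m^{K'}$ paths of length at most $K\log m$, and no coordinate lies in more than $K'$ projections of such a path.

Condition S3 is C2 with slack, and S2 is a weak form of unique-neighbor expansion. If every coordinate lies in at least two and at most a constant number of projections, then S1 and S4 hold automatically for suitable constants.

> **Theorem 2.** If a valid pattern satisfies S1–S4, then (2) holds w.h.p. over $U$, with $C=C(r,K,K')$.

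Validity alone does not suffice, whatever estimator is used.

> **Theorem 3.** There are $c=c(r)>0$ and, for every large $m$, an explicit valid pattern for which the following holds w.h.p. There are a subspace $\mathbb U'$ in general position with $d(\mathbb U,\mathbb U')\ge1/\sqrt2$, and data with $\delta=1$ that are both noiseless observations of $\mathbb U$ and observations of $\mathbb U'$ with $\epsilon\le e^{-cm}$.

**Example 2.** For $r=2$, the pattern in Theorem 3 is that of Example 1. No coordinate is observed more than three times. Yet at exponentially small noise, every estimator errs by more than $1/3$ on one of $\mathbb U,\mathbb U'$.

Section III proves Theorem 2, Section IV deduces Theorem 1, and Section V proves Theorem 3.

## II. Motivation

Condition C2 is also known from scene analysis [3]. It underlies sampling theorems for low-rank matrix completion [4], subspace clustering with missing data [5], and completion on algebraic varieties [6]. These theorems assume exact data, so they do not say what precision the data must have. The closest quantitative work is the following.

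- The bound of [1] is computed after the data arrive. It does not predict which patterns are stable.
- Classical guarantees for noisy matrix completion [7], [8] use more samples than there are degrees of freedom, by at least a constant factor.
- Least singular values have been bounded for structured matrices with independent entries [9], and for shifted random regular digraphs [10], [11]. Our matrix has only $r+1$ nonzero entries per column, and its entries are algebraically dependent. In Theorem 2 its support is deterministic.
- For minimally rigid spring networks, Moukarzel [12] observed numerically that stiffness usually decays as a power of the size, but decays exponentially in directed networks. Theorems 1 and 3 prove a dichotomy of this kind for subspaces.

Theorem 1 also gives a noisy form of Corollary 2 in [2].

**Corollary 1.** Let $\Omega$ be as in Theorem 1 or 2. Let $X=U[\Theta_\omega]_{\omega\in\Omega}$, where the $\Theta_\omega$ are independent standard normal $r\times r$ matrices. Observe the block $U\Theta_\omega$ on the rows in $\omega$, with entrywise error at most $\epsilon\le m^{-C}$. For a suitable constant $C$, w.h.p. least-squares completion using $\hat{\mathbb U}$ recovers $X$ within $m^C\epsilon$ in Frobenius norm.

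Here the number of observed entries is $r(r+1)(m-r)$, exactly the number of degrees of freedom of $X$.

## III. Proof

We first reduce (2) to a bound on one singular value (Lemma 1), and show that few singular values can be small (Lemma 2). As in [13], sparse vectors are treated separately (Lemma 3).

The main step shows that an approximate dependence among the projections survives multiplication by certain diagonal matrices (Lemma 4). This lets us cut the dependence in two (Lemma 5) and shrink each piece until it is sparse (Lemma 6).

Constants $C,c>0$ do not depend on $m$ and may change between uses. We write $X\lesssim Y$ for $X\le m^CY$, and chain this relation only a bounded number of times. A set in a subscript denotes restriction, padded with zeros when needed. We assume $\|U\|\le m$, which holds w.h.p.

Define $c_\omega\in\mathbb R^m$ by $\langle c_\omega,x\rangle=\det[U_\omega,x_\omega]$. Let $A$ have columns $a_\omega=c_\omega/\|c_\omega\|$, $\omega\in\Omega$, so that $\|A\|\le\sqrt m$.

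Almost surely, a family of vectors $a_\omega$ is linearly independent exactly when all its nonempty subfamilies have nonnegative surplus ([2, Lemma 2]; see also [3]). Hence valid patterns are the bases of a matroid, and $\ker A^{\mathsf T}=\mathbb U$.

Deleting a projection with a private coordinate never increases the surplus. A nonempty core is therefore a valid pattern on its own coordinates. Let $A_0$ be its matrix.

The first lemma is a variant of the bound in [1].

**Lemma 1.** $d(\mathbb U,\hat{\mathbb U})\le\sqrt m\,\epsilon/(\delta\sigma(A))$.

*Proof.* Let $W$ be an orthonormal basis of $\hat{\mathbb U}$. Then $W_\omega=V_\omega T_\omega$ with $\|T_\omega\|\le1/\delta$. Since $a_\omega$ annihilates $U_\omega$, we get $\|a_\omega^{\mathsf T}W\|\le\|Z_\omega T_\omega\|\le\epsilon/\delta$. Finally,

$$d(\mathbb U,\hat{\mathbb U})=\|P_{\mathbb U^\perp}W\|_{\rm F}\le\|A^{\mathsf T}W\|_{\rm F}/\sigma(A).\qquad\square$$

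**Lemma 2.** If a fixed submatrix of $A$ almost surely has full rank $t$, then its singular values $s_i$ satisfy $\mathbb E\sum_i\log^+(1/s_i)\le Ct$.

*Proof.* Passing to a further submatrix only lowers singular values, so assume the submatrix is $t\times t$. Its determinant is $F(U)/\prod\|c_\omega\|$, where $F$ is a nonzero integer polynomial of degree $rt$.

For standard normal $g$, we have $\mathbb E\log|g-z|\ge-C$ uniformly in $z\in\mathbb C$. As for Mahler measures, factor $F$ in one variable, pass to its leading coefficient, and repeat. This gives $\mathbb E\log|F|\ge-Ct$, and hence $\mathbb E\sum\log s_i\ge-Ct$. To finish, note that $\sum\log^+s_i\le\sum s_i^2\le t$. $\square$

In particular, $\mathbb E\log(1/\sigma(A))\le Cm$ for *every* valid pattern. The exponential order in Theorem 3 is therefore the worst possible.

Assume S1–S4 for the rest of this section. The rows of $A_0$ indexed by $R_0$ are independent, because a nonzero vector of $\ker A_0^{\mathsf T}$ has fewer than $r$ zeros. Lemma 2 and Markov's inequality give, w.h.p.,

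$$\sigma(\text{rows }R_0\text{ of }A_0)\ge1/m,\qquad \#\{i:s_i(A_0)<1/m\}\le m/\sqrt{\log m}. \tag{3}$$

**Lemma 3 (Sparse vectors).** W.h.p., $\sigma(A_0)\lesssim\sigma(A)$, and all $w,z$ with at most $m/K$ nonzero entries satisfy

$$\|w\|\lesssim\|A_0w\|,\qquad\|z\|\lesssim\|A_0^{\mathsf T}z\|.$$

*Proof.* Let $\phi_\omega=1/\min_{v\in\omega}|a_{\omega v}|$. Up to sign, $a_\omega$ is uniform on the unit sphere of $\mathbb R^\omega$, so $\mathbb E\phi_\omega^{1/2}\le C$. Let $\Lambda$ be the sum of $\prod_i\phi_{\omega_i}$ over all paths of length at most $K\log m$.

By S4, the projections of a path can be divided into $kK'$ classes of pairwise disjoint sets. Within a class the $\phi_\omega$ are independent. With $s=1/(2kK')$, Hölder's inequality gives $\mathbb E\prod_i\phi_{\omega_i}^s\le C^\ell$. Thus $\mathbb E\Lambda^s\le m^{K'}C^{K\log m}$, and w.h.p. $\Lambda\lesssim1$.

Peel a set containing the support of a vector $w$. If $\omega$ is deleted because $v$ is private, row $v$ of $Aw$ gives

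$$|w_\omega|\le\phi_\omega\Big(\|Aw\|+\sum_{\omega'}|w_{\omega'}|\Big),$$

where the sum is over previously deleted projections containing $v$. Different deleted projections have different private coordinates, so iterating produces a sum over paths. Every entry deleted within $K\log m$ rounds is therefore at most $\Lambda\|Aw\|$ in absolute value. With S2, this proves the claim about sparse $w$.

For arbitrary $w$, peel $\Omega$. By S1, the part $w'$ of $w$ outside the core satisfies $\|w'\|\lesssim\|Aw\|$. Then $\sigma(A_0)\|w-w'\|\le\|Aw\|+\|Aw'\|\lesssim\|Aw\|$. This proves $\sigma(A_0)\lesssim\sigma(A)$.

Finally, peel the support of $z$. The transposed recursion bounds every deleted entry by $\Lambda\|A_0^{\mathsf T}z\|$. The remaining part $z'$ is supported in $R_0$ and satisfies $\|A_0^{\mathsf T}z'\|\lesssim\|A_0^{\mathsf T}z\|$. Now apply (3). $\square$

It remains to bound $\sigma(A_0)$. **Until the proof of Theorem 2 is complete, we discard the coordinates outside the core and write $A$ for $A_0$.**

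Define the *slope* of a vector $x$ on $\omega$ as $y_\omega(x)=U_\omega^\dagger x_\omega\in\mathbb R^r$, where $\dagger$ is the pseudoinverse. Then

$$x_\omega=U_\omega y_\omega(x)+\langle a_\omega,x\rangle a_\omega. \tag{4}$$

We use the following objects.

- $Y_j(x)$ is the diagonal matrix with entries $y_{\omega j}(x)$, $\omega\in\Omega_0$.
- $g_\eta$, for $\eta\in\Omega_0$, are the columns of $A(A^{\mathsf T}A)^{-1}$. Thus $\langle a_\omega,g_\eta\rangle=\mathbf 1_{\omega=\eta}$.
- $L$ is the set of coordinates lying in at most $\Delta=4kK'$ core projections. At most $m/(4K')$ coordinates lie outside $L$.
- $\mathbb X_S$ is the space of vectors supported on $L\cap\operatorname{cov}(S)$ and orthogonal to $a_\omega$ for all $\omega\in S$.
- $\mathcal F$ is the family of sets obtained as follows. Choose $\eta,j,v$. Order $\Omega_0$ by $y_{\omega j}(g_\eta)$ and take an initial or final segment. Reorder that segment by decreasing $|g_{\omega v}|$ and take an initial segment. Ties are broken in a fixed order.

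The family $\mathcal F$ depends on $U$, which the next proof must take into account.

**Lemma 4 (Multiplication by slopes).** W.h.p., for all $j,\eta,w$,

$$\|AY_j(g_\eta)w\|\lesssim\|g_\eta\|\,\|Aw\|, \tag{5}$$

and for all $j$, all $S\in\mathcal F$, all $x\in\mathbb X_S$ and all $w$ supported on $S$,

$$\|AY_j(x)w\|\lesssim\|x\|\,\|(Aw)_L\|. \tag{6}$$

*Proof.* Let $\partial$ denote differentiation in the entry $U_{vj}$. Differentiating $a_\omega^{\mathsf T}U=0$ and $\|a_\omega\|=1$, and using (4), gives $\langle\partial a_\omega,x\rangle=-a_{\omega v}y_{\omega j}(x)$. Hence, for any differentiable $x=x(U)$ and any $w$,

$$(AY_j(x)w)_v=\langle\partial x,Aw\rangle-\sum_\omega w_\omega\,\partial\langle a_\omega,x\rangle. \tag{7}$$

Let $P_S$ be the orthogonal projector onto $\mathbb X_S$. We claim that w.h.p., for all $v,j,\eta$ and all $S\in\mathcal F$,

$$\|\partial g_\eta\|\lesssim\|g_\eta\|,\qquad\|\partial P_S\|\lesssim1. \tag{8}$$

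By Cramer's rule, the entries of $g_\eta/\|c_\eta\|$ and its slopes are rational functions of $U$ of degree $O(m)$. So are the $g_{\omega v}^2$. For each fixed $S$, the same holds for the entries of $P_S$ outside a proper algebraic set: use a maximal generically independent subset of the vectors $(c_\omega)_L$, $\omega\in S$.

The family $\mathcal F$ has at most $m^C$ members. It is determined by the signs of at most $m^C$ rational functions of degree $O(m)$.

Condition on all entries except $t=U_{vj}$. As $t$ varies, those signs change at no more than $m^C$ points. So at most $m^C$ different sets occur in $\mathcal F$ along the entire line.

Consider the entries of $P_S$ for all these sets, together with the squared entries of all $g_\eta$. Those not identically zero in $t$ have at most $m^{C_1}$ complex zeros and poles in total, counted with multiplicity. With probability $1-O(m^{-2})$, the Gaussian $t$ is at distance at least $m^{-C_1-2}$ from all of them. Then each such function $h$ satisfies $|h'/h|\le m^{2C_1+2}$. A union bound over $v,j$ proves (8).

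For (5), take $x=g_\eta$ in (7). The last sum vanishes because $\langle a_\omega,g_\eta\rangle$ is constant.

For (6), hold $S$ and $x$ fixed and apply (7) to $P_S(U)x$. The last sum again vanishes, and $(\partial P_S)x$ is supported on $L$. $\square$

We now work on the intersection of the preceding events. Choose $\eta$ to maximize $G=\|g_\eta\|$. Since $1/\sigma(A)\le\sqrt m\,G$, our goal is $G\lesssim1$.

**Lemma 5 (Cutting).** Either $G\lesssim1$, or for some $j$ the order by $y_{\omega j}(g_\eta)$ has an initial segment $Q$ such that $|Q|,|\Omega_0\setminus Q|\ge\gamma m$ and

$$\|(Aw_Q)_L\|\lesssim\|Aw\|\quad\text{for every }w.$$

*Proof.* Put $x=g_\eta/G$. This unit vector is orthogonal to the columns of $U$, and $\|A^{\mathsf T}x\|=1/G$. Let $p=\lceil\gamma m\rceil$. For each $j$, consider the interval between the $p$th smallest and the $p$th largest values of $y_{\omega j}(x)$. Let $\tau$ be the greatest length of these $r$ intervals.

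Let $S$ consist of the projections whose slopes lie in the product of the intervals. It omits at most $2r(p-1)\le m/(2K)$ members of $\Omega_0$. By C2, the set $R$ of coordinates outside $\operatorname{cov}(S)$ also has size at most $m/(2K)$.

Take $y^*$ in the product of the intervals and put $z=x-Uy^*$. Then $\|z\|\ge1$ and $A^{\mathsf T}z=A^{\mathsf T}x$. By (4), $\|z-z_R\|\lesssim\tau+1/G$, and hence $\|A^{\mathsf T}z_R\|\lesssim\tau+1/G$. Lemma 3 now gives

$$1\le\|z\|\lesssim\tau+1/G.$$

So either $G\lesssim1$ or $\tau\ge m^{-C}$. In the second case the longest interval, with index $j$, contains a gap of length at least $\tau/m$ between consecutive values $t_\omega=y_{\omega j}(x)$. Let $Q$ consist of the projections below the gap. At least $p$ projections lie on each side.

Write $Y=Y_j(x)$. By (5), $\|AYw\|\lesssim\|Aw\|$ for all $w$. Taking coordinate vectors for $w$ shows that $|t_\omega|\lesssim1$. For $v\in L$, define

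$$h_v(t)=1-\prod_{\omega\in Q,\ \omega\ni v}\Bigg(1-\prod_{\omega'\in\Omega_0\setminus Q,\ \omega'\ni v}\frac{t-t_{\omega'}}{t_\omega-t_{\omega'}}\Bigg).$$

This polynomial has degree at most $\Delta^2$. Every denominator spans the gap, so its coefficients are $\lesssim1$ in absolute value. Moreover, $h_v(t_\omega)=\mathbf 1_{\omega\in Q}$ whenever $v\in\omega$. Therefore $(Aw_Q)_v=(Ah_v(Y)w)_v$, and at most $\Delta^2$ applications of (5) give $|(Aw_Q)_v|\lesssim\|Aw\|$. $\square$

**Lemma 6 (Shrinking).** Let $q=\lfloor m/(4rK')\rfloor$. Suppose that $S\in\mathcal F$, $\beta(S)\ge m/K'$, and $w$ is supported on $S$. Then the $q$ smallest of the numbers $|w_\omega|$, $\omega\in S$, are $\lesssim\|(Aw)_L\|$.

*Proof.* Note that $|S|\ge\beta(S)/r>q$. Let $S'$ index the $q$ smallest entries. Counting equations gives

$$\dim\mathbb X_S\ge|\operatorname{cov}(S)|-\frac m{4K'}-|S|\ge\frac{3m}{4K'}.$$

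Impose two sets of linear conditions on $x\in\mathbb X_S$. First, $y_\omega(x)=0$ for $\omega\in S'$. Second, every $Y_j(x)w$ is orthogonal to the right singular vectors of $A$ with singular value below $1/m$. By (3), these are at most $rq+o(m)$ conditions, so they have a unit solution $x$.

This vector is supported on $\operatorname{cov}(S)$, and $x_\omega=U_\omega y_\omega(x)$ for $\omega\in S$. Hence $|y_{\omega j}(x)|\ge m^{-C}$ for some $j$ and some $\omega\in S$, necessarily outside $S'$. By the second set of conditions and (6),

$$|w_\omega|\lesssim\|Y_j(x)w\|\le m\|AY_j(x)w\|\lesssim\|(Aw)_L\|.$$

The entries indexed by $S'$ are no larger. $\square$

*Proof (Theorem 2).* We may assume the second alternative of Lemma 5. Choose $v$ with $|g_{\eta v}|\ge G/\sqrt m$, and let $w=(g_{\omega v})_\omega$. This is a column of $A^\dagger$, so $\|Aw\|\le1$.

Start with $S=Q$. Lemma 5 gives $\|(Aw_S)_L\|\lesssim1$. While $|S|\ge\gamma m$, delete from $S$ the $q$ indices with smallest $|w_\omega|$.

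Every set to which this step is applied belongs to $\mathcal F$ and satisfies the hypothesis of S3. By Lemma 6 the deleted entries are $\lesssim1$, so the bound $\|(Aw_S)_L\|\lesssim1$ persists. There are at most $m/q=O(1)$ steps, so the exponent stays bounded. Do the same starting with $S=\Omega_0\setminus Q$.

We obtain $w=w'+w''$, where $\|w''\|\lesssim1$ and $w'$ has fewer than $2\gamma m\le m/K$ nonzero entries. Lemma 3 gives $\|w'\|\lesssim\|Aw'\|\lesssim1$. Thus $G\le\sqrt m\|w\|\lesssim1$. Lemma 3 transfers the resulting singular value bound from the core to the whole pattern, and Lemma 1 gives (2). $\square$

*Proof (Corollary 1, given Theorem 1).* The observed blocks have the form (1), with $M_\omega=\Theta_\omega$. W.h.p. all singular values of all $U_\omega$ and $\Theta_\omega$ lie in $[m^{-2},m]$. For $\epsilon$ below a suitable power of $1/m$, we may therefore take $\delta=m^{-4}/2$.

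By (2), $\hat U=P_{\hat{\mathbb U}}U$ satisfies $\|\hat U-U\|\lesssim\epsilon$, so $\sigma(\hat U_\omega)\ge m^{-2}/2$. The completed block $\hat U\hat U_\omega^\dagger V_\omega$ does not depend on the choice of basis of $\hat{\mathbb U}$. It differs from $U\Theta_\omega$ by

$$(\hat U-U)\Theta_\omega+\hat U\hat U_\omega^\dagger(V_\omega-\hat U_\omega\Theta_\omega),$$

which has norm $\lesssim\epsilon$. $\square$

## IV. Typical Sampling

We now show that a uniformly random valid pattern satisfies S1–S4 w.h.p. Lemmas 7–9 control small sets and the projections outside the core. Lemmas 10–11 control the core. Gruda and Peled [14] use a similar decomposition to count minimally rigid graphs.

We need two facts about a uniformly random basis $\mathcal B$ of a matroid of rank $N$ ([15, Theorems 2.10, 2.30, 3.10]; see also [16]).

1. The polynomial $\mathbb E\prod_{b\in\mathcal B}z_b$ is log-concave on the positive orthant.
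2. For any fixed set $E$, the sequence $\mathbb P(|\mathcal B\cap E|=i)/\binom Ni$ is log-concave and has no internal zeros.

Let $\nu_m$ be the number of valid patterns on $m$ coordinates. Part (a) below is a negative dependence bound of the type studied in [17].

**Lemma 7.** (a) For every fixed $S$, $\mathbb P(S\subseteq\Omega)\le(Cm^{-r})^{|S|}$.

(b) For large $m$, $\binom{m-1}r\nu_{m-1}/\nu_m\le0.98/(er)$.

*Proof.* (a) By symmetry, each projection occurs with probability $p=(m-r)/\binom mk$. The tangent plane at the all-ones vector gives

$$\log\mathbb E\prod_{\omega\in\Omega}z_\omega\le p\sum_\omega(z_\omega-1).$$

Set $z_\omega=1/p$ on $S$ and $z_\omega=1$ elsewhere. Then $\mathbb P(S\subseteq\Omega)\le(ep)^{|S|}$.

(b) Let $\pi_i$ be the probability that a given coordinate lies in exactly $i$ projections. A valid pattern in which it lies in exactly one consists of a valid pattern on the other coordinates and an arbitrary projection through it. So the quantity to be bounded is $\pi_1$.

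We have $\pi_0=0$, and fact 2 implies that $i!\pi_i$ is log-concave. Let $\rho$ be the Poisson law with parameter $\xi$, conditioned to be positive. Choose $\xi$ so that its mean $\xi+\rho_1$ equals the mean $k(m-r)/m$ of $\pi$.

The ratio $\pi_i/\rho_i$ is log-concave, so $\{i:\pi_i>\rho_i\}$ is an interval. If it contained $1$, then $\pi$ would have the smaller mean. Hence $\pi_1\le\rho_1=\xi/(e^\xi-1)$.

The last expression is below $0.179$ for $\xi\ge2.82$. Since the mean increases with $\xi$, it follows that $\xi>r+0.82$ for large $m$. Finally, $er(r+0.82)/(e^{r+0.82}-1)$ decreases for $r\ge2$ and is below $0.972$ at $r=2$. $\square$

The *incidence graph* joins each projection to its coordinates.

**Lemma 8.** For every $\zeta>0$ there is $c>0$ such that w.h.p. any $s\le cm$ nodes of the incidence graph span at most $(1+\zeta)s$ edges.

*Proof.* Let $I=\lceil(1+\zeta)s\rceil$. Choose $j$ coordinates and $i=s-j$ projections having at least $I$ incidences with them. By Lemma 7(a), the expected number of such choices present in $\Omega$ is at most

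$$\sum_{i+j=s}\frac{m^j}{j!}\cdot\frac{2^{ki}s^Im^{ki-I}}{i!}\,(Cm^{-r})^i\le\big(C(s/m)^\zeta\big)^s.$$

For small $c$, the sum over $1\le s\le cm$ is $o(1)$. $\square$

**Lemma 9.** There is $c_1>0$ such that w.h.p. every $S\subseteq\Omega$ with $|S|\le c_1m$ has $|\operatorname{cov}(S)|\ge1.7|S|$ and peels to the empty set in $O(\log m)$ rounds. Moreover, w.h.p. $|\Omega_0|\ge c_1m$, and peeling $\Omega$ takes at most $100\log m$ rounds.

*Proof.* Apply Lemma 8 with $\zeta=1/9$. The inequality $k|S|\le\frac{10}9(|S|+|\operatorname{cov}(S)|)$ gives the first claim.

The number $I$ of incidences between $S$ and its non-private coordinates satisfies $I\le\frac{10}9(|S|+I/2)$, so $I\le2.5|S|$. There are thus at least $|S|/2$ private coordinates, and each round deletes at least a fraction $1/(2k)$ of $S$.

Peel $\Omega$ one projection at a time. The surplus stays zero, so by the first claim the size cannot reach $\lfloor c_1m\rfloor$. Hence $|\Omega_0|\ge c_1m$.

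To bound the number of rounds, assign to each peeled $\omega$ a coordinate $v(\omega)$ that was private when $\omega$ was deleted. Let $T(\omega)$ be the smallest set that contains $\omega$ and, with each member $\omega'$, all projections of $\Omega$ through $v(\omega')$. Its size is at least the round in which $\omega$ was deleted.

By Lemma 7(a), w.h.p. no coordinate lies in more than $\log m$ projections. So if some $|T(\omega)|\ge100\log m$, then the smallest such set has size $t\le\log^3m$.

Deleting this set and its $t$ assigned coordinates leaves a valid pattern on $m-t$ coordinates. The assigned coordinates carry a rooted tree, in which each non-root projection contains its own coordinate and its parent's. By Cayley's formula and Lemma 7(b), the expected number of these structures is at most

$$\binom mt t^{t-1}\binom{m-1}r\binom{m-2}{r-1}^{t-1}\frac{\nu_{m-t}}{\nu_m}\le Cm\,(0.98)^t.$$

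The sum over $100\log m\le t\le\log^3m$ is $o(1)$. $\square$

Condition on the set of $n\ge c_1m$ core coordinates and on the projections outside the core. The core is then uniform among valid patterns on these coordinates that cover each coordinate at least twice. Indeed, exchanging one such pattern for another preserves validity and leaves the peeling unchanged.

We study the core through the allocation model of Pittel and Sorkin [18]. Take $n'=n-r$ labelled projections with $k$ labelled slots each. Assign the slots to coordinates uniformly, subject to each coordinate receiving at least two slots. The probability that no projection repeats a coordinate is bounded away from zero [18, Lemma 7]. Conditioned on validity, the model gives the law of the core.

Put

$$f(z)=e^z-1-z,\qquad\psi(z)=\frac{2f(z)}{z^2}=2\int_0^1(1-t)e^{zt}\,dt.$$

Define $\lambda>0$ by $\lambda f'(\lambda)=kf(\lambda)$, or equivalently $\lambda+2/\psi(\lambda)=k$. For $k=3$ and $k=4$ we have $\lambda\approx2.149$ and $\lambda\approx3.594$. Since $\lambda$ increases with $k$, always $\psi(\lambda)>2$.

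There are $h![z^h]f(z)^b$ admissible assignments of $h$ slots to $b$ coordinates. The local limit theorem for Poisson variables conditioned to be at least two gives

$$[z^h]f(z)^b\le\frac{Cf(\lambda)^b}{\lambda^h\sqrt b},\qquad[z^{kn'}]f(z)^n\ge\frac{cf(\lambda)^n}{\lambda^{kn'}\sqrt n}. \tag{9}$$

Call a nonempty set of projections *closed* if every coordinate it covers receives at least two of its slots. The next first-moment argument is in the spirit of [18] and [19].

**Lemma 10.** The allocation model is valid with probability bounded away from zero. For each $\gamma'>0$ there is $\theta>0$ such that w.h.p. no closed set with size in $[\gamma'n',(1-\gamma')n']$ has surplus in $[0,\theta n]$.

*Proof.* Let $E_{a,b}$ be the expected number of closed sets of $a$ projections covering $b$ coordinates. Put $i=n'-a$ and $j=n-b$, so that the surplus is $i-j$.

The slots of such a set can be assigned in $(ka)![z^{ka}]f(z)^b$ ways, and the other slots in $(ki)![z^{ki}]e^{bz}f(z)^j$ ways. By (9), for any $y>0$,

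$$E_{a,b}\le C\sqrt{\frac nb}\binom{n'}i\binom nj\binom{kn'}{ki}^{-1}e^{by}\Big(\frac{f(y)}{f(\lambda)}\Big)^j\Big(\frac\lambda y\Big)^{ki}. \tag{10}$$

Write $\alpha=a/n'$ and $\bar\alpha=1-\alpha$, and let $H$ be the binary entropy in nats. At zero surplus the exponential part of (10) is $e^{n'\Phi}$, where

$$\Phi=-(k-2)H(\alpha)+\alpha y+\bar\alpha\log\frac{\psi(y)}{\psi(\lambda)}-(k-2)\bar\alpha\log\frac y\lambda.$$

Choose $y=\lambda\bar\alpha/(1+\alpha)$. Log-convexity of $\psi$ gives $\log\psi(y)\le(y/\lambda)\log\psi(\lambda)$. Also $\log\alpha\le-2\bar\alpha/(1+\alpha)$ and $(1+\alpha)\log(1+\alpha)\le2\alpha\log2$. Therefore

$$\Phi\le\frac{\alpha\bar\alpha}{1+\alpha}\Big[\lambda-2\log\psi(\lambda)-(k-2)(2-2\log2)\Big]\le-c\alpha\bar\alpha. \tag{11}$$

To see that the bracket is negative, note that $2-2\log2>0.6$. For $k=3,4$, the values of $\lambda$ above give $\lambda-2\log\psi(\lambda)<0.45$. For $k\ge5$, Jensen's inequality gives $\psi(\lambda)\ge e^{\lambda/3}$, so $\lambda-2\log\psi(\lambda)<k/3<0.6(k-2)$.

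For $\gamma'\le\alpha\le1-\gamma'$ and surplus at most $\gamma'n'/2$, each unit of surplus changes (10) by a factor bounded in terms of $\gamma'$. So (11) proves the second assertion for small $\theta$.

Now suppose no projection repeats a coordinate, but the pattern is invalid. A minimal nonempty set of negative surplus is closed, has surplus $-1$, and has $2\le a<n'$.

For $a\le c_0n'$, use $y=\lambda$ and $b\le ka/2$ in (10). This gives $E_{a,b}\le\sqrt n\,(Ca/n)^{a/2}$, whose sum is $o(1)$ when $c_0$ is small.

For $a>c_0n'$, use $y=\lambda\bar\alpha/(1+\alpha)$. Here $j=i+1$, so $\binom nj\le C\binom{n'}i/\bar\alpha$. Also $f(y)\le\bar\alpha^2f(\lambda)$ and $\binom{kn'}{ki}\ge ce^{kn'H(\alpha)}/\sqrt i$. Hence

$$E_{a,b}\le C\sqrt i\,\bar\alpha\,e^{n'\Phi}\le\frac{Ci^{3/2}e^{-ci}}n,$$

whose sum is also $o(1)$. Together with [18, Lemma 7], this proves the first assertion. $\square$

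Consequently, expectations of nonnegative quantities for the core are at most a constant times those in the allocation model.

It remains to peel coordinates. Long chains of coordinates that are covered only twice prevent uniform expansion. As in the study of mixing times [20], we therefore ask only for expansion of connected sets.

**Lemma 11.** There is $c>0$ such that w.h.p., for some $R_0$ with $|R_0|\le\sqrt{\log m}$, every set of at most $cm$ core coordinates peels to a subset of $R_0$ in $O(\log m)$ rounds.

*Proof.* For a set $W$ of core coordinates, let $\Gamma(W)$ be the incidence graph on $W$ and the core projections meeting $W$. Call $W$ *connected* if this graph is connected. Its leaves are the projections meeting $W$ exactly once. Let $u(W)$ be their number.

Fix a small $\zeta>0$. Take $c$ so small that Lemma 8 applies, with parameter $\zeta/8$, to sets of up to $5cm$ nodes. Below, $\kappa$ denotes quantities that tend to zero with $\zeta$ and $c$.

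*Counting sets with few leaves.* Suppose $W$ is connected, $|W|=j\le cm$, and $u(W)\le\zeta j$. By Lemma 8, fewer than $2j$ projections meet $W$ more than once. So $\Gamma(W)$ has $i\le3j$ projections and $h=i+j-1+q$ edges, where $0\le q\le\zeta j/2+1$.

A spanning tree of $\Gamma(W)$ has at most $u(W)+2q$ leaves. Its degrees therefore satisfy $\sum|\deg-2|\le4\zeta j+4$, which also forces $|i-j|\le4\zeta j+5$. In the allocation model we count the possibilities as follows.

- There are at most $Ce^{\kappa j}$ choices of $i$ and of the degree sequence of the tree.
- There are at most $n^{i+j}/(i!j!)$ choices of nodes, and at most $i!j!$ bipartite trees with given degrees.
- The slots used by the tree can be chosen in $k(k-1)$ ways at a projection of tree degree two, and in at most $k!$ ways at any other.
- There are at most $(kij)^q/q!$ choices for the remaining incidences.

These choices specify all slots sent to $W$. By (9), each specification has probability at most $C\lambda^hf(\lambda)^{-j}(kn'-h)^{-h}$. The expected number of such sets is thus at most

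$$Cn\,e^{\kappa j}\Big(\frac{2(k-1)}{k\psi(\lambda)}\Big)^j\sum_q\frac{(Cj^2/n)^q}{q!}.$$

Since $\psi(\lambda)>2$, this is at most $Cn\rho^j$ for some $\rho<1$, once $\zeta$ and $c$ are small. If $u(W)=0$, then $q\ge1$, and the bound improves to $Cj^2\rho^j$.

Let $R_0$ be the union of the connected sets with $u(W)=0$ and $|W|\le cm$. By Markov's inequality, w.h.p. $|R_0|\le\sqrt{\log m}$, and

$$u(W)>\zeta|W|\quad\text{for all connected }W\text{ with }C\log m\le|W|\le cm. \tag{12}$$

*Bounding the number of rounds.* Peel a set of at most $cm$ coordinates, and suppose that $v\notin R_0$ survives $T$ rounds. Let $W_t$ be the largest connected set containing $v$ among the coordinates that survive $T-t$ rounds.

For $t<T$, every projection meeting $W_t$ exactly once contains a second coordinate that survived $T-t-1$ rounds. That coordinate lies in $W_{t+1}\setminus W_t$. Since $v\notin R_0$, such a projection exists, so $|W_{t+1}|>|W_t|$.

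Once $j=|W_t|\ge C\log m$, we can use (12). Take $W_t$, the fewer than $2j$ projections meeting it more than once, and $\lceil\zeta j\rceil$ projections meeting it once. They form a connected graph with $s\le4j$ nodes. Adding the $b$ coordinates of $W_{t+1}\setminus W_t$ adds at least $\zeta j$ edges. Lemma 8 gives

$$s-1+\zeta j\le(1+\zeta/8)(s+b),$$

so $b\ge\zeta j/4$. From then on $|W_t|$ grows geometrically, and hence $T=O(\log m)$. $\square$

*Proof (Theorem 1).* Lemmas 9 and 11 give S1 and S2 for some $K=K(r)\ge1/c_1$. This fixes $\gamma$.

For S3, take $S\subseteq\Omega_0$ with $|S|,|\Omega_0\setminus S|\ge\gamma m$. Peel it one projection at a time, which never increases the surplus. If it reaches size $\lfloor\gamma m\rfloor$, Lemma 9 gives $\beta(S)\ge0.7\lfloor\gamma m\rfloor-r$. Otherwise it stops at a closed set to which Lemma 10 applies with $\gamma'=\gamma$, and $\beta(S)>\theta n$.

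For S4, there are at most $m^k(km^r)^{\ell-1}$ candidate paths of length $\ell$. By Lemma 7(a), the expected number present in $\Omega$ is at most $mC^\ell$.

Suppose one coordinate lies in $d$ projections of a path. Apart from the first of them, and at most one that the path enters through this coordinate, each has an additional prescribed coordinate. The expected number of such paths is therefore at most $mC^\ell\ell^dm^{2-d}$. For a large constant $d$, the sum over $\ell\le K\log m$ is $o(1)$.

Thus S3 and S4 hold w.h.p. for some $K'=K'(r)$, and Theorem 2 applies. $\square$

## V. Subspace Orientation and Unstable Sampling

In Example 1, each layer multiplies an error by a factor that depends on the orientation of $\mathbb U$. We show that the logarithm of this factor has positive mean, and then build the second subspace.

*Proof (Theorem 3).* Reserve a set $J$ of $r-2$ coordinates. Use the pattern of Example 1 on layers $0,\dots,T$, with $T$ as large as possible, and add $J$ to every projection. Attach each of the at most two remaining coordinates to any $r$ earlier ones. The pattern is valid.

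*A nearly invisible direction.* Let $\omega_t$ be the union of $J$ and layer $t$. Define $x$ to be zero on $J$ and $(0,0,1)$ on layer $0$. Extend it, one coordinate at a time, so that $x\perp a_\omega$ for every $\omega\in\Omega\setminus\{\omega_0\}$.

Condition on the rows of $U$ in $J$, and project the other rows onto the plane orthogonal to them. This gives independent standard normal vectors $p_v\in\mathbb R^2$. For the projections joining consecutive layers, $x\perp a_\omega$ says that $x_v$ is a linear function of $p_v$ on $\omega\setminus J$.

Label layer $t$ by $1,2,3$ and the next layer by $1',2',3'$. Write $[ij]=\det(p_i,p_j)$ and

$$D_t=x_1[23]-x_2[13]+x_3[12].$$

Then $|\langle c_{\omega_t},x\rangle|$ equals $|D_t|$ times a factor that depends only on $U_J$.

The value $D_{t+1}$ is linear in $(x_1,x_2,x_3)$ and vanishes when $D_t$ does, so $D_{t+1}=\mu_tD_t$. The input $(0,0,1)$ gives the values $([21']/[23],\,[12']/[13],\,0)$ on the next layer. Hence

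$$\mu_t=\frac{[13][21'][2'3']-[23][12'][1'3']}{[12][13][23]}.$$

Regard $p_v$ as a complex number and put $z_v=(p_v/|p_v|)^2$. The $z_v$ are independent and uniform on the unit circle, and

$$|\mu_t|=\frac{|p_{1'}p_{2'}p_{3'}|}{|p_1p_2p_3|}\cdot\frac{|F|}{|z_1-z_2||z_1-z_3||z_2-z_3|},$$

where

$$F=(z_3-z_1)(z_{1'}-z_2)(z_{3'}-z_{2'})-(z_3-z_2)(z_{2'}-z_1)(z_{3'}-z_{1'}).$$

Jensen's formula states that $\mathbb E\log|az+b|=\log\max(|a|,|b|)$ for $z$ uniform on the circle. In particular, $\mathbb E\log|\mu_t|=\mathbb E\log|F|$.

The coefficient of $z_3z_{3'}$ in $F$ is $z_1+z_{1'}-z_2-z_{2'}$. Applying Jensen's formula in $z_3$, $z_{3'}$ and $z_1$ gives

$$\mathbb E\log|\mu_t|\ge\mathbb E\log^+|z_{1'}-z_2-z_{2'}|>0.$$

The variables $\log|\mu_t|$ are integrable and identically distributed. Those with even $t$ are independent, as are those with odd $t$. By the law of large numbers, w.h.p. $|D_T|\ge e^{cm}|D_0|$.

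Now $\|A^{\mathsf T}x\|=|\langle a_{\omega_0},x\rangle|$, while $\|P_{\mathbb U^\perp}x\|\ge|\langle a_{\omega_T},x\rangle|$. The ratio $\|c_{\omega_T}\|/\|c_{\omega_0}\|$ is bounded in probability. Replacing $x$ by its normalized projection onto $\mathbb U^\perp$, we obtain w.h.p.

$$\|x\|=1,\qquad x\perp\mathbb U,\qquad\|A^{\mathsf T}x\|\le e^{-cm}.$$

*The second subspace.* Choose $\tau\in(0,1/m)$ such that $|\tau+y_{\omega1}(x)|\ge1/(3m^2)$ for every $\omega\in\Omega$. The excluded values have measure at most $2/(3m)$, so this is possible.

Let $\mathbf e_1$ be the first basis vector of $\mathbb R^r$, and let $\mathbb U'$ be spanned by $U'=U+\tau^{-1}x\mathbf e_1^{\mathsf T}$. By avoiding finitely many more values of $\tau$, we keep all $r\times r$ minors of $U'$ nonzero. Since $\|U\|\le m$, the first column of $U'$ makes an angle of at least $\pi/4$ with $\mathbb U$. Thus $d(\mathbb U,\mathbb U')\ge1/\sqrt2$.

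By (4),

$$U'_\omega\big(I+\tau^{-1}y_\omega(x)\mathbf e_1^{\mathsf T}\big)^{-1}=U_\omega+\frac{\langle a_\omega,x\rangle}{\tau+y_{\omega1}(x)}\,a_\omega\mathbf e_1^{\mathsf T}.$$

Multiply on the right by $(U_\omega^{\mathsf T}U_\omega)^{-1/2}$, whose norm is w.h.p. at most $m^2$ for all $\omega\in\Omega$. The matrices $V_\omega=U_\omega(U_\omega^{\mathsf T}U_\omega)^{-1/2}$ are noiseless observations of $\mathbb U$ with $\delta=1$. They are also observations of $\mathbb U'$ with noise at most $3m^4e^{-cm}$. Decreasing $c$ completes the proof. $\square$

## VI. Conclusions

The sampling conditions that identify a subspace do not by themselves make it recoverable from noisy data, since some valid patterns require exponentially small noise. Such patterns are exceptional. Almost all valid patterns, and all those satisfying S1–S4, admit a polynomial error bound that does not involve $\sigma(B)$.

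These results concern fixed $r$ and a uniformly random subspace. The exponent produced by the proof is large, and S1–S4 are only sufficient conditions. The best exponent, and its behavior when $r$ grows with $m$, remain open.
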